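# Bounded Parameter POMDPs with Average Reward Criterion: Optimistic Planning Is Computable with Time-Varying Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** No algorithm approximates the optimal average reward of a partially observable Markov decision process (POMDP). We show that this obstruction disappears if the planner is given an arbitrarily small relative slack in the parameters, which it may use differently at different steps. Given a finite POMDP with rational interval bounds and $\delta,\epsilon>0$, our algorithm returns a finite-state controller and, for each controller state, parameters within a factor $1+\delta$ of the bounds. Together they earn at least the optimistic value minus $\epsilon$.

Zero probabilities stay zero, and nothing is assumed about the observations or the chain structure. It follows that the optimistic value with time-varying parameters is computable at all but countably many interval widths. We give no bound on the running time.

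## 1 Introduction

A bounded parameter Markov decision process [10] describes each transition probability by an interval. Tewari and Bartlett [15] showed how to compute its optimistic and pessimistic average reward when the state is observed. The optimistic value matters for learning. An optimistic learner needs a routine that finds a plausible model, and a policy for it, earning at least the unknown true optimum.

When the state is hidden, such a routine looks impossible. The average reward value cannot be approximated even for an exactly known model without observations [12]. However, the routine may choose the model, and a learner can afford to widen its intervals slightly. We prove that this freedom suffices.

Let $\mathcal M$ be a bounded parameter POMDP. Obtain $\mathcal M_\delta$ by dividing its lower bounds and multiplying its upper bounds by $1+\delta$. For all rational $\delta,\epsilon>0$ we compute a controller and parameters in $\mathcal M_\delta$ whose average reward $G$ satisfies
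$$\mathbf V^{\rm opt}(\mathcal M)-\epsilon\ \le\ G\ \le\ \mathbf V^{\rm opt}(\mathcal M_\delta).$$
The result covers exact POMDPs, and by [12] it fails for $\delta=0$. Throughout, the parameters may change from step to step. With hidden states this differs from choosing them once [5], and the value 1 problem remains undecidable under small fixed perturbations [9].

In general POMDPs, finite-state controllers give lower bounds that converge to the value [7]. Approximation algorithms are known under structural assumptions, such as a Doeblin condition [6] or revealing observations [1]. Our perturbation cannot add resets or revealing observations, because it preserves zeros.

The idea that perturbation restores decidability appears in [2]. The closest technical precedent is the approximate comparison of distance automata by Colcombet and Daviaud [8], and Lemma 13 follows their use of factorization forests. The appendix also uses proportional betting [11] and a decomposition of inhomogeneous chains in the spirit of Blackwell [3].

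The paper is organized as follows. Section 2 fixes notation and states tools that are proved in the appendix. Section 3 shows that a bound which holds strictly for the perturbed model has a formal proof for the unperturbed one. Section 4 turns this into an algorithm.

## 2 Preliminaries

A bounded parameter POMDP $\mathcal M$ has finite sets of states, actions and observations, a reward $R:S\to[0,1]$ and an initial distribution $b_0$. For each state $i$ and action $a$, lower and upper bounds define a nonempty polytope $\mathcal C_{i,a}$ of laws for the next state and observation. All data are rational. At each step nature, knowing the past, picks a law from $\mathcal C_{i,a}$.

A *letter* is an action $a$ together with a vertex of $\mathcal C_{i,a}$ for every $i$. By backward induction, a helpful nature loses nothing over a finite horizon by using a vertex determined by the current state and the past observations. The optimistic problem is thus an ordinary POMDP whose actions are letters.

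Let $v_T(b)$ be its optimal $T$-step average reward from belief $b$. The limit $\lim_Tv_T(b)$ exists [13], and it is the supremum of the average rewards of deterministic finite-state controllers [7]. We put $\mathbf V^{\rm opt}(\mathcal M)=\lim_Tv_T(b_0)$.

**Plans.** Fix a finite set of letters. A *plan* is a finite tree that plays a letter at each inner node, branches on the observation, and marks each leaf with a *flag* from a finite set. Its *kernel* gives the law of the flag and final state from each starting state.

Let nature multiply every probability by a factor in $[e^{-\delta},e^\delta]$, keeping sums equal to one. It may use the whole past, including the starting state. Let $\mathcal W_\delta$ be the closure of the resulting set of kernels, and let $\mathcal W=\bigcap_{\delta>0}\mathcal W_\delta$. These sets are compact for each flag set, and are closed under composition.

**Lemma 1.** *For $\delta\in(0,1]$ there is a rational $\eta=\eta_\delta>0$ such that changing any rows $q$ of a kernel in $\mathcal W_{\delta/2}$ as follows gives a kernel in $\mathcal W_\delta$.*

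- *Tilt: $q'\propto fq$, where $f$ takes values in $[1,1+\eta]$.*
- *Boost: given an event $E$ and $1\le\Lambda\le q(E)^{-\eta}$, there are $q'$ and $\lambda\in[\Lambda/2,2\Lambda]$ with $q'\le\lambda q$ off $E$ and $(1+\eta)\lambda q\le q'\le2\lambda q$ on $E$.*

*In a composition, nature may select these changes according to the past. The event $E$ may involve intermediate states, and nothing changes after $E$ is decided.*

**Nonstandard plans.** Let $\mathfrak N$ be a $(2^{\aleph_0})^+$-saturated model of second-order arithmetic. It may satisfy false arithmetic sentences, so there is no transfer principle. Objects definable in $\mathfrak N$ are *internal*, and induction and elementary probability apply to them.

The reals of $\mathfrak N$ form a real closed field, in which we embed $\mathbb R$. Elements of $\mathbb R$ are *standard*, and ${\rm st}$ denotes the standard part. We write $a\lesssim b$ if $a\le Cb$ for some standard $C$. Matrix inequalities are entrywise, fixed exponents are rational, and logarithms have base 2. Saturation gives the following principle.

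**(U)** If each member of an internal family satisfies one of at most continuum many internal conditions, finitely many of these conditions suffice. In particular, an internal property of all positive infinitesimals holds below a standard threshold.

A property $\Phi$ of real tuples holds *definitely* at an internal tuple if that tuple satisfies a semi-algebraic condition over $\mathbb R$ all of whose real solutions satisfy $\Phi$. Semi-algebraic facts hold definitely. Implications valid for real tuples preserve definiteness, and auxiliary parameters can be eliminated by the Tarski–Seidenberg theorem. We may therefore compute with kernels that definitely exist as if they were given. Positive semi-algebraic functions are bounded below by powers near zero, which gives a second principle.

**(D)** If $\Phi(w)$ holds definitely at a positive infinitesimal, it holds for all small real $w>0$. If $\Phi(w,w')$ holds definitely, with $w$ infinitesimal and $w'>0$ below every standard power of $w$, then for some $k$ it holds for all small real $w$ and $0<w'\le w^k$.

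Let $P$ be an internal kernel, $i$ a state and $x$ a standard vector with $\|x\|_\infty\le1$. Put $\pi=(P|x|)_i$. The triple $(P,i,x)$ is *favourable* if $(Px)_i\gtrsim\pi>0$. It is *$\epsilon$-served* if, for some standard $C$, there definitely is $Q\in\mathcal W_\epsilon$ with
$$a:=(Qx)_i\ge\pi/C,\qquad Q_{i\cdot}\le C(a/\pi)P_{i\cdot},\qquad Q\le C\pi^{-\epsilon}P.\tag{1}$$
Call $P$ *$\epsilon$-tame* if ${\rm st}P\in\mathcal W$ and all its favourable triples are $\epsilon$-served. Call it *tame* if this holds for every $\epsilon>0$. If ${\rm st}P\in\mathcal W$ and $\pi$ is not infinitesimal, then $Q={\rm st}P$ serves.

An internal plan is *narrow* if its nodes can be expanded one at a time, starting at the root, with a standard bound on the number of inner nodes waiting for expansion.

**Theorem 2.** *The kernel of a narrow plan with a standard set of flags is tame.*

The next two results concern products of unlikely transitions. We view a kernel with a distinguished flag *continue* as an $n\times n$ matrix by making its other columns absorbing states. Fix standard $\alpha>0$ and $K$.

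A *step* $(B,i,j,z)$ with *loss* $\Lambda$ has $0<z\le(2n)^{-1/\alpha}$ and a matrix $B$ with entries in $\{0\}\cup[z^K,1]$, such that there definitely is $Q\in\mathcal W_\alpha$ with
$$Q\le z^{-\alpha}B,\qquad Q_{ij}\ge z^{1+\alpha},\qquad Q_{i\cdot}\le\Lambda(Q_{ij}/z)B_{i\cdot}.$$

**Lemma 3.** *Let $P$ be tame and $0<z\le\min\{P_{ij},(2n)^{-1/\alpha}\}$. For all large standard $K$, deleting the entries below $z^K$ gives a step with standard loss. Likewise, if $\pi$ is infinitesimal, $Q$ in (1) can be chosen to vanish wherever $P$ is below every power of $\pi$.*

A *chain* consists of a vector $h\ge0$, a weight $w_0=\omega\le(2n)^{-1/\alpha}$, and an internal sequence of steps $(B_t,s_t,s_{t-1},z_t)$, $1\le t\le L$, numbered backwards in time. Put $w_t=z_tw_{t-1}$ and $P_t=B_t\cdots B_1$. We require that step $t$ has loss at most $w_{t-1}^{-\alpha}$, and that
$$h(s_0)\le\omega^{1-3\alpha},\qquad(P_th)(s_t)\le z_tw_{t-1}^{1-3\alpha}.\tag{2}$$

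**Lemma 4.** *Let $\eta\le\eta_\delta/2$, and let $\alpha$ be small in terms of $n,\delta,\eta$. For every chain there definitely is $Q\in\mathcal W_\delta$ such that, with $a=\omega^{1-\eta}Q(s_L,s_0)$,*
$$Q\le w_L^{-3\eta}P_L,\qquad a\ge w_L,\qquad(Qh)(s_L)\le a.$$

## 3 Existence of Provable Upper Bounds

Fix a finite set $V_0\subset[0,1]^S$ of rational vectors. A *stopping plan* has flags in $V_0$ and pays $v(j)$ when it ends with flag $v$ in state $j$. Let $\mathcal V_\delta$ be the set of vectors dominated by the payoff vector of a kernel in $\mathcal W_\delta$.

**Theorem 5.** *For every $\delta\in(0,1]$, the payoff vector of every internal stopping plan has its standard part in $\mathcal V_\delta$. Consequently, if a rational $q$ exceeds $\max_{v\in\mathcal V_\delta}\langle b_0,v\rangle$, second-order arithmetic proves that every stopping plan pays at most $q$ from $b_0$.*

The consequence follows from the completeness theorem, since an unprovable bound fails in some saturated model. The rest of this section proves the first assertion.

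### 3.1 Clean Beliefs

For each $v\in V_0$ add a letter that moves state $i$ to an absorbing state with payoff $v(i)$. Absorbing states emit a fair coin at each step, and other states have payoff zero. This does not change values from the original states. Extend the internal plan beyond each leaf by repeating its stopping letter forever. Each node $g$ then has a payoff vector $v^g$, and its entry at the current state is a martingale.

Write $\mathcal V=\mathcal V_\delta$, $\eta_0=\eta_\delta$ and $\delta'=\eta_0/4$. A belief $b$ and a number $\ell$ form a *clean pair* if some vector of $\mathcal V$ is at least $\ell$ on the support of $b$, and
$$\langle fb,v-\ell\rangle\le0\quad\text{for all }v\in\mathcal V\text{ and }f:S\to[1,1+\delta'].$$
Clean pairs form a compact set. Since $\ell=\max_{v\in\mathcal V}\min_{{\rm supp}\,b}v$, there are finitely many *levels* $\ell$. Let $\Delta\in(0,1]$ bound their gaps from below.

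By compactness there is a finite *pool* in $\mathcal V$ such that, for every level $\ell$, each $v$ near $\mathcal V\cap[0,1]^S$ has a pool vector $\bar v$ with $(\bar v-\ell)^-\le2(v-\ell)^-$. Let $X$ be the set of pairs of a pool vector and a state. Choose standard constants in this order:

1. $\sigma$ and $\eta$, small in terms of $\eta_0$ and $\Delta$;
2. $\alpha$, from Lemma 4 for $\delta/2$, $\eta$ and the state set $S\cup X$;
3. $\theta$, small in terms of all of these.

The *comb* at $g$ follows the plan until the transition matrix along the branch has all row sums below $\theta$. Its inner nodes contain no antichain larger than $|S|/\theta$. Hence a standard number of nested combs is narrow. From now on, nodes are ends of combs and depth is counted in combs.

**Lemma 6.** *For every node $g$ there are laws $\nu_s$, $s\in S$, of a level $L$ with the following properties, where $\psi(s)=\mathbb E_{\nu_s}L$.*

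*(a) Along a sequence of standard depths, the law of the node and state reached from $(g,s)$ is a mixture of nodes with beliefs $b$. Its components carry labels $m$ whose law tends to $\nu_s$, and $(b,m)$ approaches the clean pairs in probability.*

*(b) For each level $\ell$ there is $y\in\mathcal V-\ell$ with $y\ge\psi-\ell$. With $A_s=\mathbb E_{\nu_s}(L-\ell)^+$, it satisfies $y(s)\ge\frac14\eta_0\Delta A_s^{1-\eta_0}$ whenever $\psi(s)-\ell\ge-\eta_0A_s/2$.*

*Proof.* Let $\psi_k(g,s)$ be the largest value of $\mathbb EZ$ from $(g,s)$, where $Z=v(S_k)$ and $v$ is chosen from a $2^{-k}$-net of $\mathcal V\cap[0,1]^S$ according to the node at depth $k$. Let $\psi_k^+(g,s)$ be the largest value of $\mathbb E[fZ]/\mathbb Ef$, where $f\in\{1,1+\delta'\}$ depends on that node and state. Below, $o(1)$ refers to standard parts as $k\to\infty$, uniformly in $g$.

We first show that ${\rm st}\,\psi_k^+(g,\cdot)-o(1)\in\mathcal V$. The optimal $Z$ depends on $s$, so nature will signal $s$.

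Approximate the $k$ combs by a standard finite tree of kernels in $\mathcal W$. To do so, work upwards and group children with the same approximating subtree, using (U). Split the groups so that each has probability at most $2\theta$, and apply Theorem 2.

For each $s$, tilt the finite tree by its $f$, and let $d$ be the increment of the martingale of $Z$. At each node, colour the children by $\chi=\pm1$ so that $|\mathbb E\chi|$ and $|\mathbb E[\chi\,{\rm sgn}\,d]|$ are at most $\tau/10$ for every $s$ and current state, where $\tau=\eta_0/30$. A random colouring works for small $\theta$, because each of these sums has variance at most $4\theta$.

Nature tilts further by $1+\tau(\pm\chi+2\,{\rm sgn}\,d)$. The drift of the martingale is then nonnegative, and $\pm\chi$ has mean at least $\tau/2$. Assign the depths cyclically to the states, and use the sign $+$ exactly at the depths assigned to $s$. By Azuma's inequality the controller decodes $s$ with error $o(1)$. This proves the claim.

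Let $Y_k$ be the node and state at depth $k$. The claim gives $\mathbb E\psi_k^+(Y_k)\le\psi_k(g,s)+o(1)$. Knowing the state helps, so $\mathbb E\psi_k(Y_k)\ge\psi_{2k}(g,s)-o(1)$. Theorem 2 gives $\psi_{k+j}\le\psi_k+o(1)$ for standard $j$, so ${\rm st}\,\psi_k(g,s)$ converges. Thus $\mathbb E(\psi_k^+-\psi_k)(Y_k)\to0$.

Put $m=\psi_k(Y_k)$, and let $b$ be the belief at depth $2k$ given $Y_k$ and the node reached. Taking the optimal $Z$ and $f=1+\delta'\mathbf 1[Z>m]$ shows that $\mathbb E|Z-m|\to0$. It follows that $\mathbb E\max_{f,v}\langle fb,v-m\rangle^+\to0$. Compactness gives (a) along a subsequence.

For (b), follow $k$ combs and continue with a rounding of $\psi_k(g_k,\cdot)-o(1)\in\mathcal V$. In the indicated rows, boost the event $m>\ell+\Delta/2$ as far as Lemma 1 allows. Then pass to the limit. $\square$

### 3.2 A Deepest Violation

Fix a finite list $\mathcal B$ of clean pairs such that every belief near a clean belief of level $\ell$ dominates $(1-\theta/2)\beta$ for some $(\beta,\ell)\in\mathcal B$.

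By Lemma 6, each node has a standard depth $k$ and laws $\bar\nu_s$, with mean vector $\bar\psi\in\mathcal V$, such that row $s$ of the depth-$k$ kernel contains *components* of level $\ell$ with total mass at least $(1-\theta)\bar\nu_s(\ell)$. A component is a multiple of a listed $\beta$ at one node. By (U), finitely many choices $(k,\bar\nu)$ suffice. Fix one internally for every node. Call these $k$ combs a *block*, and let $B$ be the resulting transition operator on *points*, that is, on pairs of a node and a state.

For a level $\ell$, define functions on points by
$$x=v-\ell,\qquad u=\sum_{j\ge0}\sigma^{2j}B^j|x|.$$
Then $Bx=x$, $u\le2$ and $\sigma^2Bu\le u\le2Bu$. A point is *active* if $x+\sigma^3Bu>0$. At inactive points $x\le-\sigma u/2$.

A node *violates* $(\beta,\ell)\in\mathcal B$ if $\langle\beta,x+\sigma^2u\rangle>0$ there. Beyond the leaves of the original plan, $v^g\in\mathcal V$ and $u=|x|/(1-\sigma^2)$, so cleanliness excludes violations.

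**Lemma 7.** *Suppose no node strictly below $g^*$ violates any pair. Then ${\rm st}\,v^g\in\mathcal V$ for all $g$ at or below $g^*$. At these nodes, the vector $y$ of Lemma 6 satisfies $y\ge{\rm st}\,x$, and $y\ge2c_0({\rm st}\,u)^{1-\eta_0}\ge c_0\,{\rm st}\,u$ at active points. Here $c_0>0$ depends only on $\eta_0$ and $\Delta$.*

*Proof.* Let $\gamma\ge0$ be least with ${\rm st}\,v^g-\gamma\in\mathcal V$ at all these nodes. Take a clean pair $(b,\ell)$ with $b\ge(1-\theta)\beta$. Apply cleanliness to $b+\delta'(b-(1-\theta)\beta)$ and use $\langle\beta,x\rangle\le0$. Strictly below $g^*$ this gives
$$\langle b,{\rm st}\,x\rangle\le\varrho\gamma,\qquad\varrho=\frac{1+\delta'\theta}{1+\delta'}<1.$$
By Lemma 6(a), ${\rm st}\,v^g\le\psi+\varrho\gamma$. Since $\psi\in\mathcal V$, we get $\gamma=0$ and ${\rm st}\,x\le\psi-\ell\le y$.

Now $v(Y_k)\le m+o(1)$ in the proof of Lemma 6, so ${\rm st}\,B^jx^+(g,s)\le A_s$ for standard $j$. Also $B^j|x|=2B^jx^+-x$. At an active point these give ${\rm st}\,x\ge-3\sigma A_s$ and ${\rm st}\,u\le3A_s$. Lemma 6(b) applies. $\square$

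It remains to exclude violations. Suppose that $g^*$ is a deepest violating node and that it violates $(\beta,\ell)$. We work at and below $g^*$ with this level.

Inactive points have $x+\sigma^2u\le-\sigma u/4$. So some active $s^*\in{\rm supp}\,\beta$ has
$$u(g^*,s^*)\ge\tfrac\sigma9\langle\beta,u(g^*,\cdot)\rangle.\tag{3}$$
This number is infinitesimal. Otherwise let $Y>0$ be the sum of $\beta y$ over active states, and $N$ the sum of $-\beta\,{\rm st}\,x$ over inactive ones. The violation gives $(1-2\sigma)N\le(1+\sigma)Y$. Hence $(1+\delta')Y>N$, contradicting cleanliness.

Let $\kappa>0$ be standard and small in terms of all other constants, including those of Section 3.3. An active point is *small* if $u<\kappa$. Thus $(g^*,s^*)$ is small, and no point beyond the original plan is small.

Let $\hat B$ be $B$ minus its components of level at most $\ell$. A small point is *terminal* if $\bar\nu_s(L>\ell)\ge\theta$ or $\hat B(u\mathbf 1_{\rm small})<\sigma^4Bu$. At other small points, $\hat B$ has mass at most $2\theta$.

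**Lemma 8.** *At a terminal point $(g,s)$ with $\omega=u(g,s)$, there definitely is $y\in\mathcal V-\ell$ with $y(s)\ge\omega^{1-\eta_0/2}$ and $y\ge-\omega^{-\alpha/4}u(g,\cdot)$.*

*Proof.* If $\omega$ is not infinitesimal, use Lemma 7.

On a component of level below $\ell$, the mean of $x$ is at most $-\Delta$. So $\bar\nu_j(L<\ell)\le2u(g,j)/(\sigma^2\Delta)$ for all $j$. Hence $\bar\psi-\ell$ works if $\bar\nu_s(L>\ell)\ge\theta$.

In the remaining case, use Lemma 7 and (U) to assign to each end node of the block a vector $\bar y$ from a finite subset of $\mathcal V-\ell$ such that:

- $\bar y\ge-2u$;
- $\bar y\ge(1+\sigma)x$ at inactive points, and in the mean on components of level at most $\ell$;
- $\bar y\ge\max\{(1-\sigma)x,c_0u/2\}$ at active points that are not small.

Split row $s$ of $B$ into three parts. The first consists of these components and the inactive points of $\hat B$. There $x\le-\sigma^2u$ in the mean; let $-N$ be the integral of $x$. The second consists of the small points of $\hat B$, where $u$ has integral $U<\sigma^4Bu$. Let $Y$ be the integral of $\bar y$ over the rest. Since $B(x+\sigma^3u)>0$,
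$$(1-\sigma)N\le2U+(1+2\sigma)Y,\qquad Bu\le N/\sigma^2+U+2Y/c_0.$$
Therefore $Y\ge\sigma^2Bu/4$ and $B\bar y\ge-6\sigma Y$. After scaling, $(1+\eta_0/2)\bar y^+-\bar y^-$ is thus favourable with $\pi\gtrsim\omega$. Serve it by Theorem 2 with exponent $\alpha/8$, and boost row $s$ on $\{\bar y>0\}$. The value at $s$ is then $\gtrsim\omega^{1-\eta_0}$. The other rows are bounded by $B\bar y^-\le2Bu$ and the last inequality of (1). $\square$

### 3.3 Extracting a Chain

We now replace the tree by a chain on $S\cup X$. To *give up* at a node means to stop with its pool vector, which exists by Lemma 7. On $X$ put $h(\bar v,j)=(\bar v(j)-\ell)^-$. Giving up then costs at most $2x^-$, and $x^-$ is a submartingale.

Choose a standard $\epsilon$, small in terms of the preceding constants and the maximal block depth. Then choose a large standard $J$. We split each comb into a common and a rare part. Let $P_c$ be the matrix leading to its child $c$.

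*The common part.* Weigh $c$ by the sum of the entries of $P_c$, and normalize $P_c$ by this weight. There are a standard $\tau>0$ and an infinitesimal $\tau'$ such that children with a normalized entry in $(\tau',\tau)$ have total weight at most $\epsilon$. Discard them.

Classify the others by rounding entries at least $\tau$ to powers of $1+\epsilon$, and the remaining entries to zero. Split classes until their row sums are at most $2\theta$, and discard those of infinitesimal weight. Flag children by class, giving up at discarded ones. The standard part $\Gamma$ of this kernel lies in $\mathcal W$. If $q_c$ is the relative weight of $c$ in its class $f$, then
$$P_c=(1-2\epsilon)q_c\Gamma_f+E_c,\qquad E_c\ge0,$$
where $q_c=0$ for discarded children and the $E_c$ have total mass $O(\epsilon)$. The give-up entries of $\Gamma$ are at most twice the original ones. By (U), finitely many $\Gamma$ with these properties serve all combs.

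*The rare part.* Let $K_0$ be the constant of Lemma 3 with exponent $\alpha/100$, uniform over single combs whose children continue or give up. It does not depend on $\epsilon$.

Fix $(i,j)$. The *$k$-type* of a child with $E_c(i,j)>0$ is $P_c/E_c(i,j)$, rounded down to powers of 2, with entries below $2^{-K_0k}$ set to 0 and entries at least $2^{k+1}$ set to $\infty$. Take the least $k$ for which the children of that type have total weight $z=\sum E_c(i,j)\ge2^{-k}$.

These children form a *cluster* with *label* $(i,j,k,T)$, where $T$ is the type. Types refine one another, so clusters partition the children. Moreover $z<2^{1-k}$, the matrix $T$ is finite, and there are ${\rm poly}(k)$ labels for each $k$. Only large $k$ occur.

A trajectory through $J$ blocks has a *pattern*, which records at each depth either "common" or a label. Let $\Sigma$ be the sum of its values $k$. For small $\epsilon$,
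$$\sum_{\rm patterns}2^{-\alpha\Sigma/100}\le2^J,\qquad\mathbb E\,2^{0.6\Sigma}\le2^J.\tag{4}$$

We use two kinds of steps. The first kind comes from Lemma 3, applied to at most $J$ blocks whose end nodes continue or give up.

The second kind comes from a *model tree* for a pattern, built as follows for $J$ blocks.

- At a common depth, use $\Gamma$ and proceed from one chosen child in each class. That edge has upper matrix $\Gamma_f$ and lower matrix $(1-2\epsilon)\Gamma_f$.
- At a labelled depth, give up outside the cluster and proceed from one chosen child in it. That edge has upper matrix $zT$, and its lower matrix has the single entry $z$ at $(i,j)$. Give-up entries below $z^{K_0}$ are deleted.

Continue at some leaves and give up at the others. The total lower weight $z$ of the continuing leaves, from one state to another, is at most $2^{-\Sigma/2}$. If also $0<z\le\theta^{J/3}$, then Lemma 3 at the labelled nodes shows that the composed upper matrices form a step with loss $2^{\alpha\Sigma/10}$.

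Neither family depends on $\kappa$. By (U), all these steps share a constant $K$ and a semi-algebraic witness, and those of the first kind share a standard loss.

Next we specify how chains end. For a state $s$, consider all limits $A\in[0,\infty]^S$ of sequences $A_j$ for which there are real $\omega_j\to0$ and $y_j\in\mathcal V-\ell$ with
$$y_j(s)\ge\omega_j^{1-\eta_0/2},\qquad y_j\ge-\omega_j^{A_j}.\tag{5}$$
These limits form a compact, downward closed set. Cover it by finitely many open sets of the form "less than $A+\alpha/4$ wherever $A$ is finite", with $A$ a rational member. Call these $A$ *seeds*. For small $\kappa$, Lemma 8 gives every terminal point a seed with $\omega^A\le\omega^{-\alpha/2}u(g,\cdot)$, where $\omega^\infty=0$.

A chain is *admissible* if it uses the steps above and $h=\omega^A$ on $S$ for a seed of $s_0$. Write $w=w_L$ and $N=P_Lh$.

**Lemma 9.** *For small $\kappa$, no admissible chain has $\omega\le\kappa$, $s_L\in{\rm supp}\,\beta$ and $\langle\beta,N\rangle\le w^{1-3\alpha}$.*

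*Proof.* By (U) we may assume that $\omega$ is infinitesimal. By (D), the conclusion of Lemma 4 and these inequalities have real instances for all small $\omega$. They can be chosen with $w\ge\omega^k$ for a fixed $k$.

Take $\omega=\omega_j$ from (5). Boost row $s_L$ towards $s_0$, and continue with $y_j$ or the pool vectors. Coordinates with $A=\infty$ contribute $o(w)$. We obtain a vector of $\mathcal V-\ell$ that is $\gtrsim w^{1-\eta_0/3}$ at $s_L$ and at least $-w^{-4\eta}N-o(w)$ elsewhere. Its mean under $\beta$ is positive, contradicting cleanliness. $\square$

**Lemma 10.** *Every small point $(g,s)$ has an admissible chain with $s_L=s$ and $\omega\le\kappa$, and a number $\lambda\in(0,1]$, such that*
$$\lambda w^{1-\alpha}\ge u(g,s),\qquad\lambda w^\alpha N\le u(g,\cdot)\text{ on }S.\tag{6}$$

*Proof.* At a terminal point, take its seed, no steps, and $\lambda=\omega^{\alpha/2}$. Both inequalities hold with a spare factor $\omega^{\alpha/2}$.

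For other points use internal induction upwards. Let $D$ denote factors of the form $C^J{\rm poly}(J)$, where $C$ depends only on $\sigma$ and $|S|$. By our choice of constants, $D\le\theta^{-\alpha J/20}$.

Iterating the definition of a nonterminal point gives $1\le j\le J$, a state $s'$, and a set of nodes $c$ lying $j$ blocks below $g$, with
$$\sum_c\rho_c\,u(c,s')\ge u(g,s)/D.\tag{7}$$
The points $(c,s')$ are small, and terminal if $j<J$. The number $\rho_c$ is the weight of the $\hat B$-paths to $(c,s')$ through nonterminal small points, so $\sum\rho_c\le(2\theta)^j$. Also $B^ju\le Du$. Let $(\lambda_c,w_c,N_c)$ be given by induction.

It suffices to construct a random step $(\tilde B,s,s',z)$ and a random $c$, with $z=0$ allowed for failure, such that
$$e:=\mathbb E[zw_c^{1-\alpha}]\ge u(g,s)/\Lambda,\qquad\mathbb E[w_c^\alpha\tilde BN_c]\le\Lambda u(g,\cdot),\tag{8}$$
where $3|S|\Lambda\le\min\{z^{-\alpha},w_c^{-\alpha/2}\}$ and the loss is at most $w_c^{-\alpha}$. Indeed, averaging gives an outcome for which $\lambda=e/(3zw_c^{1-\alpha})$ is at most 1 and $\lambda w_c^\alpha\tilde BN_c\le|S|\Lambda u(g,\cdot)$. Adding this step to the chain of $c$ then gives (2) and (6).

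*Case 1: the points are terminal, or half of (7) comes from trajectories with $2^{-\Sigma}<w_c$.* In the second situation, restrict $\rho_c$ to those trajectories.

Classify $c$ by $w_c$ and $N_c$, rounded to powers of 2. Nonzero entries of $N_c$ lie between fixed powers of $w_c$, so there are ${\rm poly}\log(1/w)$ classes of weight about $w$. As $w\le\kappa$, some class carries a fraction $w^{\alpha/10}$ of (7). Use the chain of one of its members.

Draw $t$ uniformly from $[0,1]$. Continue at the members with $\lambda_c>t$, and let $z$ be their total weight $\sum\rho_c$. This step of the first kind satisfies (8) with $\Lambda=Dw^{-\alpha/10}$. For terminal points, the spare factors reduce $3|S|\Lambda$ to 1. Otherwise (4) gives $z\le w^{1/2}$, which suffices.

*Case 2: neither holds.* By (4), some pattern carries a fraction $2^{-J-1-\alpha\Sigma/100}$ of (7) on nodes with $w_c\le2^{-\Sigma}$. Build a model tree for it by choosing children independently, in proportion to $q_c$ or $E_c(i,j)$. In expectation, the lower matrices reproduce the trajectories with this pattern. The upper matrices have expectation at most $2^J$ times the original ones.

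Keep each leaf $c$ among these nodes independently. Its probability of being kept is $\lambda_c$ times the conditional probability that a trajectory to $(c,s')$ with this pattern is counted in $\rho_c$.

Classify kept leaves by their upper matrix and lower weight, rounded to powers of 2. Choose one of the ${\rm poly}(J+\Sigma)$ possible classes uniformly, and continue exactly at its leaves. Let $z$ be their total lower weight. Choose $c$ among them in proportion to lower weight. This gives (8) with $\Lambda=D2^{\alpha\Sigma/10}$.

Declare failure if $z>\theta^{J/3}$. This costs at most a factor 2 in $e$. To see this, condition on one leaf being present and kept. The leaves sharing its first $J/2$ blocks have lower weight at most $(2\theta)^{J/2}$. Those branching off earlier have expected kept weight at most $2(2\theta)^{J/2}$, because their last $J/2$ blocks follow $\hat B$. Markov's inequality applies.

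Finally, $z\le\theta^{J/6}2^{-\Sigma/4}$ and $w_c\le\min\{\kappa,2^{-\Sigma}\}$ give the required bounds on $\Lambda$ and the loss. $\square$

At $(g^*,s^*)$, inequalities (3) and (6) give $\langle\beta,N\rangle\le w^{1-3\alpha}$. This contradicts Lemma 9. So there is no violation, and Lemma 7 at the root proves Theorem 5.

## 4 Algorithm to Compute an Optimistic Plan

Let $U_T(\mathcal M)$ be the supremum payoff from $b_0$ of stopping plans, where $V_0$ consists of the average reward vectors of all $T$-step plans.

**Algorithm 1.** On input $\mathcal M,\delta,\epsilon$:

1. Enumerate the proofs in second-order arithmetic of statements $U_T(\mathcal M)\le q$, with $q$ rational.
2. In parallel, enumerate the finite-state controllers over the letters of $\mathcal M_\delta$. Compute the average reward $G$ of each from its finite Markov chain.
3. Stop when $G\ge q-\epsilon$ for some proved $q$, and return that controller.

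**Theorem 11.** *For every finite bounded parameter POMDP $\mathcal M$ with rational data and all rational $\delta,\epsilon>0$, Algorithm 1 halts. It returns a finite-state controller, with parameters in $\mathcal M_\delta$ depending on the controller state, whose average reward is at least $\mathbf V^{\rm opt}(\mathcal M)-\epsilon$.*

*Proof.* We first check that $\mathbf V^{\rm opt}=\inf_TU_T$ in every model. Cutting a long horizon into windows of length $T$ gives $\mathbf V^{\rm opt}\le U_T$. Conversely, the functions $v_T$ are 1-Lipschitz, so they converge uniformly. Their limit $v$ is a supermartingale along the beliefs of any plan. Hence $U_T\le v(b_0)+\|v_T-v\|_\infty$.

Provable statements are true, so any output is correct. For termination, choose $T$ and $q$ with
$$U_T(\mathcal M_\delta)<q<\mathbf V^{\rm opt}(\mathcal M_\delta)+\epsilon/2.$$
Small perturbations of the letters of $\mathcal M$ lie in $\mathcal M_\delta$. By Theorem 5, $U_T(\mathcal M)\le q$ is provable. By [7], some controller has $G\ge\mathbf V^{\rm opt}(\mathcal M_\delta)-\epsilon/2$. $\square$

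**Corollary 12.** *A single algorithm, given $\mathcal M$, $\epsilon>0$ and an oracle for a real $\delta>0$, computes $\mathbf V^{\rm opt}(\mathcal M_\delta)$ within $\epsilon$ whenever this nondecreasing function of $\delta$ is continuous at $\delta$. For each $\mathcal M$, at most countably many $\delta$ are excluded.*

*Proof.* Enumerate controllers for all rational widths below $\delta$, and provable bounds for all rational widths above it. By the preceding proof, they approach the left and right limits at $\delta$. $\square$

## 5 Conclusion

An optimistic planning routine exists for every finite POMDP, provided that the intervals may be widened slightly and the parameters may vary in time. The proof gives no useful running time, and the complexity of the problem remains to be determined. It would also be interesting to know which learning guarantees the routine supports. We have made no claim about the pessimistic criterion.

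## Appendix

### Proof of Lemma 1

By compactness it suffices to treat an actual plan. Its positive transition probabilities exceed a constant $p>0$. For a tilt, multiply each transition by the ratio of successive conditional expectations of $f$.

For a boost, let $M_t$ be the conditional probability of $E$. Multiply each transition by $1+\eta(M_{t+1}/M_t-1)\in[1-\eta,1+\eta/p]$, until the product of these factors reaches $\Lambda$ or $M_t=0$. The product never exceeds $(1+\eta/p)\Lambda$. Since $1+\eta(r-1)\ge r^\eta$, it is at least $\min\{\Lambda,M_0^{-\eta}\}=\Lambda$ on $E$. Finally, tilt $E$ by $(1+\eta)(1+\eta/p)$. For small $\eta$, all changes are within $e^{\pm\delta/2}$. $\square$

### Proofs of Lemmas 3 and 4

*Proof (of Lemma 3).* If $z$ is not infinitesimal, use ${\rm st}P$. Otherwise (1) with $x=e_j$ gives the step inequalities for $P$ with exponent $\alpha/2$. By compactness of $\mathcal W_\alpha$, they hold on a compact semi-algebraic set of pairs $(P,z)$, wherever $z>0$.

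Let $F$ index the entries below every power of $z$. The part of this set where $P_F=0$ contains ${\rm st}(P,z)$. By the Łojasiewicz inequality [4], the distance to that part is at most $C\|P_F\|^{1/k}$ for fixed $C,k$. So it contains a point whose distance from $(P,z)$ is below every power of $z$. Use the kernel of that point. The same argument applies to (1). $\square$

**Lemma 13.** *Let an internal sequence of steps with matching endpoints lead from $i$ to $j$, with product $U$ and weight $w=\prod z_t$. For small $\alpha$ there definitely is $Q\in\mathcal W_\alpha$ with $Q\le w^{-c\alpha}U$ and $Q_{ij}\ge w^{1+c\alpha}$, where $c$ depends only on $n$.*

*Proof.* Map each factor to its support and endpoints, which lie in a finite semigroup. Simon's theorem [14] gives a factorization tree of height bounded in terms of $n$, in which every node has two children or has children with a common idempotent image. We induct on the height. Products of standard length preserve the error exponent. At an idempotent node we increase it by $O_n(\alpha)$.

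Let $\mathcal E$ be the common support, and call $\log(1/w)$ the cost. Cut the children into a standard number of stretches, each a single child or of relative cost at most $\alpha/K$.

In an infinite stretch, take the cheapest residue class modulo $\lceil K/\alpha\rceil$ as *connectors*. Treat children outside the first and last connectors singly. Those between consecutive connectors form *groups*.

The relation $\mathcal E$ is complete on each strongly connected component $C$ that contains a cycle. Let $\lambda_g(C)$ be the largest entry of group $g$ in $C\times C$. Using the connectors, every entry of the stretch in $C\times C$ is at least $\bar w^\alpha\prod_g\lambda_g(C)$, where $\bar w$ is the weight of the stretch.

Classify groups by the exponents $\log\lambda_g(C)/\log w_g$, rounded to multiples of $\alpha$. For a class of standard size, use the kernels of all its groups. Otherwise its cheapest group has infinitesimal relative cost. Repeat the kernel of that group until the cost of the class is reached.

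All groups have equal endpoints, so the product $Q$ of these kernels has the required lower bound. Its support lies in $\mathcal E$. It also has the required upper bound on each $C\times C$, since summing over states costs $n\le w_g^{-\alpha}$ per group. For other entries in $\mathcal E$, use $Q\le1$, which loses at most $w^{-\alpha}$. A path through the stretches uses at most $n$ such entries. $\square$

*Proof (of Lemma 4).* The *type* at time $t$ consists of $s=s_t$ and the exponents $A$ of $P_t$ to base $w_t$, rounded down to multiples of $\alpha$, with $\infty$ for zero entries. There are finitely many types. Call $Q\in\mathcal W_\delta$ *good* for a type at weight $w$ if $Q\le w^{A-2\eta}$ in row $s$, $Q\le w^{A-\eta/4}$ in the other rows, and
$$a:=\omega^{1-\eta}Q(s,s_0)\ge w^{1-\eta},\qquad(Qh)(s)\le(1-w^\alpha)a.$$
The identity is good at time 0.

A *link* goes from $t$ to the first $t'$ with $w_{t'}\le w_t^{100}$. Given a good $Q$, multiply it on the left by the kernel of step $t'$ and the kernel of Lemma 13 for the steps in between. Let $q$ be the distinguished entry of the former. Paths from $s_{t'}$ through $s_t$ contribute at least
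$$q\,w_{t'-1}^{1+O(\alpha)}w_t^{-\eta}$$
to $a$. By the loss bound and (2), all other paths contribute at most
$$q\,w_{t'-1}^{1-O(\alpha)}w_t^{-\eta/4}$$
to $Qh$. The ratio is at most $w_t^{\eta/2}\le w_t^\alpha-w_{t'}^\alpha$.

Now boost the new factor from $s_{t'}$ towards $s_t$, by at most $w_{t'}^{-3\eta/2}$, until $a\ge w_{t'}^{1-\eta}$. The product is good at $w_{t'}$, and its entry bounds have a spare factor $w_{t'}^{\eta/8}$. It is therefore good at all weights in $[w_{t'}^{1+\alpha/K},w_{t'}]$. Each factor is boosted only once. The same computation without the boost handles a final incomplete link.

This proves the lemma for a standard number of links. For more links, call $h(j)$ low, medium or high at $w$ if it lies in $[0,w^2]$, $[w^\alpha,w^{-\alpha}]$ or $[w^{-K-2},\infty)$. Apart from standardly many links, the chain consists of standardly many runs on which every coordinate keeps one of these descriptions.

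Within a run, the link computation is valid for every $h$ with that description. High coordinates are unreachable by (2), low ones are negligible, and medium ones change the estimates by $w_t^{-2\alpha}$. Let $\Phi_{\tau\tau'}(w,w')$ say that, for all $\omega$ and all $h$ with this description at both weights, a good kernel for $(\tau,w)$ yields one for $(\tau',w')$. These relations compose.

Call $(\tau,\tau')$ an *edge* if it occurs in the run with infinitesimal $w_t$. By (D) and the range of weights just obtained, each edge has an open interval $I\subset(1,\infty)$ such that $\Phi_{\tau\tau'}(w,w^r)$ holds for all $r\in I$ and all small real $w$.

In an infinite run, all links after the first standardly many are edges and have small enough weight. The remaining walk repeats a type. Hence a standard walk with the same ends passes through a cycle. Repeating the cycle, the products of the intervals cover a half-line. So $\Phi(w,w')$ holds between the end types for all small $w$ and all $w'\le w^k$, for some standard $k$. The actual end weights satisfy these inequalities. $\square$

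### Proof of Theorem 2

A narrow plan is simulated by a word, without observations, on the product of $S$ with a standard set of cells and flags. Each new letter expands the node stored in one cell and sends each observation to a cell or a flag. Conversely, perturbed words over these letters come from perturbed plans. So it suffices to prove that the matrix of every internal word on $n$ states is tame.

For a triple $(P,i,x)$, put $h_j=\pi/P_{ij}$ if $P_{ij}$ is a positive infinitesimal, and $h_j=0$ otherwise. Then $(Ph)_i\le n\pi$. Given the other two conditions of (1), the middle one amounts to $(Qh)_i\lesssim a$. If $\pi$ is infinitesimal, then $|x|\le h$ on the support of row $i$.

**Lemma 14.** *For every $\epsilon$ there is $\epsilon'\le\epsilon$ with the following property. Let $P=P'P''$ and $u=(P''|x|)_m$. Suppose*
$$(P''h)_m\le C_0u,\qquad P'_{im}u\ge\frac{\pi}{C_0\log^2(2/u)},$$
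*and that $(P',i,e_m)$ is $\epsilon$-served with constant $C_1$. Then $(P,i,x)$ is $\epsilon$-served in each of these cases:*

*(a) $u$ is infinitesimal and $(P'',m,x)$ is $\epsilon'$-served.*

*(b) $u$ is not infinitesimal, ${\rm st}P''\in\mathcal W$, and $(P''x)_m\ge\gamma u/2$ for a standard $\gamma>0$. Moreover $x\ge0$, or $u$ is below a threshold depending only on $\epsilon,\gamma,x,C_0,C_1$.*

*In particular, a product of standardly many $\epsilon'$-tame matrices is $\epsilon$-tame.*

*Proof.* Put $\eta=\min\{\epsilon,\eta_\epsilon\}/4$ and $\epsilon'=\eta/4$. Compose the two serving kernels, using ${\rm st}P''$ in (b). If $x\ge0$ in (b), this suffices.

Otherwise boost row $m$ of the second kernel until its value is at least $u^{1-\eta}$. With $\lambda=Q'_{im}/P'_{im}$, paths through $m$ contribute at least a constant times $\lambda\pi u^{-\eta}/\log^2(2/u)$. The other paths have $|x|$-value and $h$-value $O(\lambda\pi u^{-\epsilon'})$. Together with $(P''h)_m\le C_0u$, this gives the first two conditions of (1). The third follows from $(P'_{im})^{-\epsilon}\lesssim\pi^{-\epsilon}u^{\epsilon/2}$.

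For products, add one factor on the right at a time. Split $(Px)_i$ into the single terms $m$ with infinitesimal $u$ and the sum of the other terms. One part is $\gtrsim\pi$. For a single term, use (a). For the sum, serve $(P',i,{\rm st}(P'')x)$ and append ${\rm st}P''$. $\square$

We induct downwards on the rank $r$ of ${\rm st}P$. Assume that words of larger rank are tame. Fix a small standard $\theta$ and a much smaller standard $\zeta$.

The function $\max_{|I|=r}\sum_{|I'|=r}|\det P_{II'}|$ is submultiplicative. Each sum is at most the probability that independent samples from the rows $I$ are distinct. Hence a word of rank $r$ splits into standardly many letters and factors, where each factor has $r$ rows with pairwise overlap at most $\zeta$. Within such a factor, the laws $b^1_t,\dots,b^r_t$ started from these rows have overlap at most $\zeta$ at all times.

Cut the factor into *blocks*, ending a block as soon as all its rows are within $\zeta$ of the span of the $b^a_t$. A block without its last letter is empty or has rank greater than $r$. So blocks are tame, as is the unfinished remainder.

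From now on time counts blocks $B_t$, and $P_{st}=B_{s+1}\cdots B_t$. A point $(t,j)$ is a *home* of class $a$ if $b^a_t(j)\ge\theta/(4n)$. Put $c=\theta/(16n)$. For small $\zeta$, the classes are disjoint and:

- **(H1)** Every block leads to a home with probability at least $1-\theta$.
- **(H2)** From a home, the probability of ever visiting a home of another class is at most $c/4$.
- **(H3)** From a home, any given later home of the same class is reached without such a visit with probability at least $c$.

Indeed, each row of a block is within $O(\zeta)$ of a convex combination of the nearly disjoint $b^a_t$. The law started from a home of class $a$ is at most $(4n/\theta)b^a_t$. This gives (H1), and shows that a home row is close to $b^a_t$. Applying the same domination at the end of the factor gives (H2), and (H3) follows.

Say that one $r$-tuple of sets *leads to* another if some kernel in $\mathcal W$ maps each set surely into its counterpart. By compactness, probability $1-2\theta$ suffices when $\theta$ is small. Thus each tuple of homes leads to the next. We may therefore cut the factor into standardly many blocks and *segments*, within which all tuples of homes lead to one another.

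Consider a segment with times $0,\dots,N$. A *switch* is an excursion from a home of class $a$ whose next home has another class. Weigh it by its probability, with its starting point drawn from the law started at a fixed home of class $a$ at time 0 and conditioned on no switch so far. Let $\mu(I)$ be the weight of the switches meeting the time interval $I$. The total weight is finite.

A time $t$ infinitely far from both ends is *quiet* if $\mu[t-k,t+k]$ is infinitesimal for all standard $k$. At a quiet time, coupling by (H1) and (H3) gives standard stochastic matrices $\bar b_t$ of size $r\times n$ and $\bar g_t$ of size $n\times r$. The first gives the law within each class, and the second gives the class of the next home. They satisfy $\bar b_t\bar g_t=I$. The standard part of an infinite interval ending at $t$ factors through $\bar b_t$, and that of one starting at $t$ factors through $\bar g_t$.

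**Lemma 15.** *For quiet $s,t$, in either order, $\bar g_s\bar b_t\in\mathcal W$. Also ${\rm st}P_{st}\in\mathcal W$ whenever ${\rm st}\,\mu[s+k,t-k]\to0$ as the standard integer $k$ grows.*

*Proof.* Intervals of standard length are tame. Otherwise, consider for each class the states at time $s+k$ whose next home has that class with probability at least $1-\theta$. This tuple leads to the homes at time $s+k+1$, and hence to those at time $t-k$, by some $\Gamma_k\in\mathcal W$.

Consider ${\rm st}(P_{s,s+k})\,\Gamma_k\,{\rm st}(P_{t-k,t})$. With probability tending to one, a trajectory has a class by time $s+k/2$, lies in its set at time $s+k$, and keeps the class until $t-k/2$. By (H3), trajectories in one class can be coupled between $t-k$ and $t-k/2$. So these matrices converge to the stated limits. $\square$

We next serve triples in a segment for which all ${\rm st}P_{st}$ lie in $\mathcal W$. Let $P=P_{0N}$ and $(Px)_i\ge\gamma\pi$, with $\gamma>0$ standard and $\pi$ infinitesimal. Put
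$$u_t=P_{tN}|x|,\qquad v_t=P_{tN}(x-\tfrac\gamma2|x|),\qquad h_t=P_{tN}h.$$
Fix a standard $\kappa_0>0$ below the nonzero $|x_j|$. A home is *light* if $v>0$ and $u<\kappa_0$. Let $\tilde v$ be $v$ set to zero at light homes.

Relative to a starting point, the *own* points are the homes of its class, if it has one. The *exits* are all other homes and all other points at time $N$. Let $\phi$ be the expected value of $\tilde v$ at the first exit, or at time $N$ if there is none.

**Lemma 16.** *If $\pi$ is infinitesimal and $\phi(0,i)\gtrsim\pi$, then $(P,i,x)$ is $\epsilon$-served, provided $\theta$ is small in terms of $\epsilon$.*

*Proof.* Choose $\eta_1$ much smaller than $\epsilon$, $\eta_\epsilon$ and $\eta_{\epsilon/2}$, and then $\eta$ much smaller than $\eta_1$. Take $\alpha$ from Lemma 4 for $\delta=\epsilon/2$, and let $\theta\le(2n)^{-1/\alpha}$. Own points, exits and $\phi$ now refer to $(0,i)$. By (H3), $h_t\lesssim\pi$ at own points with $t\ge1$, so ${\rm st}(P_{tN})h=0$ there.

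*Step 1: selecting an excursion.* Let $f_t$ be the mass from $(0,i)$ that has visited no exit. For a small standard $\kappa$, call a point *small* if it is not an exit, $\phi>0$ and $u<\kappa$. Let $\phi^\flat$ be $\phi$ set to zero at small points. At a small point $(\tau,m)$ put $\omega=(B_{\tau+1}\phi^\flat_{\tau+1})^+(m)$ and $w=f_\tau(m)\omega$. Following the mass while it stays small gives $\sum w\ge\phi(0,i)$.

Let $T\ge t$ be the first time at an own point or exit, and define
$$d_t(j)=\mathbb E_{t,j}\big[(1-\eta)^{T-t}(h_T+\pi);\ T\text{ is at an exit}\big],\qquad H_\tau=B_{\tau+1}d_{\tau+1}.$$
Let $F_t$ be the mass first reaching an exit at time $t$, weighted by $h_t+\pi$. Then $\sum F_t\le(n+1)\pi$ and $\sum f_\tau H_\tau\le\sum F_t/\eta$. So points with
$$f_\tau H_\tau+\sum_{j\ge0}2^{-j}F_{\tau-j}\le Cw\tag{9}$$
carry total weight $\sum w\gtrsim\pi$, for some $C$ independent of $\kappa$. Call them *typical*.

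From a typical point, go backwards through the predecessors contributing most to $f$, until an own point or time 0 is reached. Call this point $(s,i')$; it has $f_s(i')\gtrsim1$. The transitions used have probability at most $\theta$, and give steps by Lemma 3.

After $j$ steps, the mass $f$ times the product of their probabilities is at least $n^{-j}f_\tau(m)$. By (9), the expected value of $H_\tau$ from there is at most $C(2n)^jw_j$. For small $\kappa$ we thus have a chain with vector $H_\tau$, initial weight $\omega$ and final weight $w^{1+O(\alpha)}$. Its length is at most $W=\lceil\log(1/w)\rceil$. Let $Q'$ be given by Lemma 4.

*Step 2: completing the excursion.* Let $t=\min\{N,\tau+1+k\}$ for a large standard $k$, and put $Z={\rm st}P_{tN}$. We extend $Q'$ to time $t$, using standard parts of blocks except as follows.

Suppose $\omega$ is infinitesimal. The vector $y={\rm st}(P_{\tau+1,N})x$ is at least $\phi^\flat+\frac\gamma3{\rm st}\,u$. So $(B_{\tau+1},m,y)$ is favourable, with value at least $\omega$. Serve it with exponent $\alpha/2$, and boost row $m$ to value at least $\omega^{1-3\eta}$.

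Suppose $\omega$ is not infinitesimal. From $(\tau,m)$, the mean of ${\rm st}\,\tilde v$ at the next own point or exit is at least ${\rm st}\,\omega$. Where ${\rm st}\,\tilde v>0$, the value of $x$ is at least $\gamma\kappa_0/2$. Boosting this event again gives value at least $\omega^{1-3\eta}$, for small $\kappa$ and large $k$.

On trajectories that avoid $(\tau,m)$, tilt each block after $\tau+1$ towards the homes by $1+4\eta$, until a home is reached. This discounts each block spent away from homes by at least $1-\eta$. The untilted value ${\rm st}(P_{\tau+1,N})h$ is $\lesssim d_{\tau+1}$. So for large $k$ the tilted value is at most $Cd_{\tau+1}$, with $C$ absolute.

These trajectories have $h$-value at most $C\omega^{-\alpha}(Q'H_\tau)(i')\le C\omega^{1-\eta-\alpha}Q'(i',m)$. This is less than half the value gained through $m$. The $h$-value through $m$ is $\lesssim$ that gain, since $H_\tau(m)\le C\omega$. We have built $\tilde Q\in\mathcal W_{\epsilon/2}$ with
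$$\tilde Q\le w^{-O(\eta)}P_{st},\qquad\tilde a:=(\tilde QZx)(i')\ge w^{1+O(\eta)},\qquad(\tilde QZh)(i')\lesssim\tilde a.\tag{10}$$
By Lemma 3, $\tilde Q$ vanishes where $P_{st}$ is below every power of $w$. If all times in $[s,t]$ are quiet, the term $\pi$ in $d$ also shows that row $i'$ changes class with probability $\lesssim\tilde a/\pi$.

*Step 3: repeating it.* The *frame* of a typical point is $[\tau-2W,\tau+2W]$. Its *type* records $W$, the homes at the centre and ends of the frame, and the matrices of $[0,\tau]$, the frame and $[\tau,N]$. Entries are rounded to powers of 2, and deleted if below $2^{-W^2}$. For each $W$, the frames that reach an end of the segment form one further type.

There are ${\rm poly}(W)$ types for each $W$. So some type has $M$ disjoint frames with $Mw\ge\pi w^\eta$. Apply Steps 1 and 2 to one of them.

If $M\le w^{-\eta_1}$, then $w\ge\pi^2$. Boost row $i'$ of $\tilde Q$ to value at least $\pi w^{-\eta_1}$. By (10), ${\rm st}(P_{0s})\tilde QZ$ satisfies (1).

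Suppose $M>w^{-\eta_1}$. For classes $d\ne e$, let $D(d,e)$ be the largest recorded entry of the frame from a home of $d$ to a home of $e$. Consider trajectories that switch in prescribed frames and nowhere else between the first and last frames. These events are disjoint. By (H3), $MD\lesssim1$, so the times in $[s,t]$ are quiet. Write ${\rm st}P_{0s}=X\bar b_s$ and $Z=\bar g_tY$. The same events show, for distinct classes $d_0,\dots,d_j$, that
$$X(\cdot,d_0)\prod_{p<j}MD(d_p,d_{p+1})\ Y(d_j,\cdot)\ \lesssim\ P.\tag{11}$$

Let $M'=\lceil Mw^{\eta_1}\rceil$ and $\Pi=\bar b_s\tilde Q\bar g_t$. By Lemma 15, we may use the kernel
$$Q={\rm st}(P_{0s})(\tilde Q\bar g_t\bar b_s)^{M'}{\rm st}(P_{sN})=X\Pi^{M'}Y.$$
Off the diagonal, $\Pi\le w^{-O(\eta)}D$. By (11), $\tilde a\le\pi/M'$, and also $\pi/M'\le w^{1-2\eta_1}$. When the starting state is $i$, boost row $i'$ in every round to a value of order $\pi/M'$. This multiplies the own row of $\Pi$ by at most $w^{-\eta_1-O(\eta)}$.

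Expand $\Pi^{M'}$ over sequences of classes, erasing loops. Each unboosted change of class gains a factor $w^{\eta_1-O(\eta)}$ against (11). The boosted change occurs at most once and loses at most $w^{-O(\eta)}$. So terms with an unboosted change are infinitesimal relative to $P$.

Terms without a change are $\lesssim{\rm st}P$, and have value zero in row $i$. Finally, the own class is left with probability $\lesssim1/M'$ per round, so a number of rounds of order $M'$ is spent there. Direct changes from it therefore have $x$-value $\gtrsim\pi$ and $h$-value $\lesssim\pi$. Hence $(Qx)_i\gtrsim\pi$ and $Q\lesssim P$. $\square$

**Lemma 17.** *If all ${\rm st}P_{st}$ in a segment lie in $\mathcal W$, then the segment is $\epsilon$-tame, provided $\theta$ is small in terms of $\epsilon$.*

*Proof.* An *entry* is the start, or a visit to a home whose class differs from that of the previous home, if any. Let $e(t,m)$ be its probability. Stopping at the first entry after the start that is not light gives $\sum e\,\phi^+\ge\gamma\pi/2$, where the sum runs over the start and the light homes.

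By (H2) and (H3), $\sum e\,h_t\le C\pi$: later entries into a class have bounded expected number, and their $h$-values are at most $1/c$ times that of the first. So entries with $h_t\le C_0\phi$ carry half of the sum. At these, $\phi\le u\le h_t$.

Classify them by class, state and $\lfloor\log(1/u)\rfloor$, with the start in a group of its own. Some group carries at least $\pi/(C\log^2(2/u))$. By (H3), its latest point $(t,m)$ satisfies both inequalities of Lemma 14, with $C_0$ independent of $\kappa_0$.

If $t=0$, Lemma 16 finishes the proof. Otherwise, Lemma 16 serves the suffix when $u$ is infinitesimal. It remains to serve $(P_{0t},i,e_m)$.

First let $x$ be a unit vector. Repeat the reduction on the prefix. For small $\kappa_0$, the probability to be served grows by a factor greater than $1/c$ each time, while the time decreases. By (H3), no class occurs twice. So the recursion ends, and all prefixes are served for unit vectors. By (U) they share a constant $C_1$. For general $x$, now choose $\kappa_0$ below the threshold of Lemma 14(b). $\square$

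**Lemma 18.** *For every $\delta>0$, the standard part of a segment lies in $\mathcal W_\delta$, provided $\theta$ is small in terms of $\delta$.*

*Proof.* We may assume that $N$ is infinite. Let $\mathcal H$ be the set of stochastic $r\times r$ matrices $\Pi$ with $\bar g_s\Pi\bar b_t\in\mathcal W_\delta$. By Lemma 15, this is a closed semigroup containing $I$, independent of the quiet times $s,t$. By the Lie product formula,
$$\mathcal K=\{A:e^{\lambda A}\in\mathcal H\text{ for all }\lambda\ge0\}$$
is a closed convex cone. It contains every limit direction of $\Pi-I$ as $\Pi\to I$ in $\mathcal H$.

Suppose $s<t$ are quiet and $\mu[s,t]$ is infinitesimal. Put $\Pi=\bar b_sP_{st}\bar g_t$ and $\xi=\|\Pi-I\|$. If $\xi>0$, we claim that ${\rm st}((\Pi-I)/\xi)\in\mathcal K$.

Otherwise separate it from $\mathcal K$ by a matrix $C$ with zero diagonal. For some class $a$ and some $i\in{\rm supp}\,\bar b^a_s$, the vector $x=\bar g_tC_{a\cdot}^{\top}$ has $(P_{st}x)_i\gtrsim\xi\gtrsim(P_{st}|x|)_i$. By Lemmas 15 and 17, this triple is $\epsilon$-served, with $\epsilon$ much smaller than $\eta=\eta_\delta/2$.

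Boost row $i$ to a value of order $\xi^{1-\eta}$. It changes class with probability $\lesssim\xi^{1-\eta}$, while the other rows contribute $\lesssim\xi^{1-\epsilon}$. By (D), $\mathcal H$ has a limit direction on which $C$ is positive. This contradiction proves the claim.

Let $A_{st}$ be the generator whose off-diagonal entries are the weights of the switches contained in $[s,t]$. In the situation above,
$$\Pi-I=A_{st}+O(\mu\{s\}+\mu\{t\})+o(\mu[s,t]).$$
Fix a standard $\epsilon'>0$ and a polyhedral subcone $\mathcal K'$ approximating $\mathcal K$ within $\epsilon'$. Then
$${\rm dist}(A_{st},\mathcal K')\le O\big(\epsilon'\mu[s,t]+\mu\{s\}+\mu\{t\}\big).$$
This statement is internal. By (U), there are standard $k$ and $\zeta'>0$ such that it holds whenever $[s-k,t+k]$ lies in the segment and has weight at most $\zeta'$.

For quiet $s,t$ with $\mu={\rm st}\,\mu[s,t]<\zeta'$, we have ${\rm st}\,\Pi=I+{\rm st}A_{st}+O(\mu^2)$. Hence ${\rm st}P_{st}$ is within $O(\epsilon'\mu+\mu^2)$ of $\mathcal W_\delta$.

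Mark standardly many times, including $0$ and $N$, so that the switches starting strictly between consecutive marks weigh less than $\min\{\zeta',\epsilon'\}/2$. From each infinite gap, remove a sufficiently short infinite interval at both ends. The new ends are quiet, and Lemma 15 applies to the removed intervals. Multiplying all pieces gives total error $O(\epsilon')$. Since $\epsilon'$ is arbitrary, the lemma follows. $\square$

*Proof (of Theorem 2).* Applying Lemma 18 for every $\delta$ shows that every word of rank $r$ has its standard part in $\mathcal W$. Factors have rank at least $r$, so the hypothesis of Lemma 17 holds for all segments. Lemmas 17 and 14 then show that every word of rank $r$ is $\epsilon$-tame for every $\epsilon$. This completes the induction. $\square$
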